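\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE\bf Sharp Transmission Limits of Data-driven Event-triggered Control under Time-varying Uncertainty with Known or Unknown Input Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how rarely a sample-and-hold controller can transmit while stabilizing a linear system, with $n$ states and $m$ independent inputs, that is known through noisy data. Stability is required under arbitrary switching among the plants consistent with the data, as guaranteed by a plant-independent Lyapunov functional. The state is sampled exactly with period $h$, and the delay is an unknown constant not exceeding $\bar d<h$. The consistent plants are assumed to be controllable, to form a compact convex set with nonempty interior, and to have a worst-case open-loop growth rate $\alpha>0$. We prove that, as $h\to0$, the best average inter-transmission time over all deterministic causal controllers and triggering rules is $\alpha^{-1}\ln(1/q)+O(1)$. For $n=1$, one has $q=h$. For $n\ge2$ and an unknown input matrix, $q=1$, so that no design can make transmissions arbitrarily rare. For $n\ge2$ and a known input matrix, $q$ equals $\max\{h,\bar d^{2/3}\}$, $\sqrt h$, or $1$, according as $n-m$ is zero, one, or larger. Hence, knowing the input matrix turns a bounded inter-transmission time into an unbounded one exactly when $2\le n\le m+1$.
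\end{abstract}

\section{Introduction}
Event-triggered control saves communication by updating a held input only when a condition on the measurements calls for it \cite{Tabuada}. The condition can be checked periodically \cite{Heemels} and can involve an internal variable \cite{Girard}. When a model is unavailable, noisy data confine the system matrices to a set described by a quadratic matrix inequality \cite{Waarde,Berberich}, and one controller is designed for the whole set. Prior knowledge shrinks this set \cite{Prior}.

Wang \emph{et al.} \cite{Wang} combined these ideas for continuous-time systems with a communication delay shorter than the sampling period. Using a looped-functional, they co-designed a feedback gain and a dynamic trigger, both for an unknown and for a known input matrix. On a second-order example, knowing the input matrix lowered the number of transmissions from $20$ to $15$. Further data-driven event-triggered designs can be found in \cite{DePersis,Yang}. These works give sufficient conditions. They leave open how many transmissions are unavoidable, and how much the input matrix is worth once the controller and the trigger are optimized.

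The limits of event-triggered control that we are aware of concern known plants. The smallest average inter-sample time of a given periodic event-triggered loop is computed in \cite{Gleizer}. In \cite{Antunes}, under technical assumptions, no scheme improves both the $\ell_2$ gain and the transmission rate of optimal periodic control. Level-crossing sampling permits arbitrarily low data rates in the absence of delay \cite{Kofman}. Closest in form to our result is \cite{Khojasteh}, which bounds the triggering rate of a scalar plant with delayed, quantized packets by a growth rate divided by the logarithm of a contraction factor. There, the trigger is prescribed and the contraction factor is a design parameter. Here, the task is to find the best contraction per transmission that \emph{any} scheme can enforce on an uncertain multivariable plant.

We solve this problem for fast sampling at a fixed noise level, with stability required under switching among the consistent plants. Under Assumptions \ref{A:data}--\ref{A:ctrb} below, the contributions are the following.
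\begin{enumerate}
\item[\textbf{c1)}] A lower bound on the transmission rate of every deterministic causal sample-and-hold scheme, with no restriction on its gain, memory, or triggering rule;
\item[\textbf{c2)}] Schemes whose average inter-transmission times match this bound up to an additive constant, for an unknown constant delay below the sampling period; and,
\item[\textbf{c3)}] A classification of when the input matrix is of unbounded value. This is so for the second-order example of \cite{Wang}, but only in combination with event-triggering. For the pendulum in \cite{Wang}, the inter-transmission time is bounded with or without this knowledge.
\end{enumerate}
The lower bound treats the uncertainty as an evader that keeps the state away from the origin. It adapts the planar evasion maneuver of Pontryagin and Mishchenko \cite{Pontryagin} to an evader whose strength vanishes with the signals and a pursuer whose input is unbounded. The exact growth rate comes from Barabanov's norm \cite{Barabanov}.

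Section \ref{sec:pre} formulates the problem, and Section \ref{sec:main} proves the limits and their attainability. Examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

{\it Notation.} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $e_1$ is the first unit vector. For $n\ge2$, $L:=[I_2~~0]\in\mathbb R^{2\times n}$. The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the true plant and the set of consistent plants. They never depend on $h$, the delay, or the state.

\section{Preliminaries}\label{sec:pre}
\subsection{Systems consistent with noisy data}
Consider $\dot x=A_\star x+B_\star u$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and ${\rm rank}\,B_\star=m$. As in \cite{Wang}, data matrices collected offline satisfy $\dot X=A_\star X+B_\star U+B_wW_\star$, where the unknown noise $W_\star$ lies in
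\begin{equation}\label{eq:noise}
\mathcal W:=\{W\mid WQ_dW^\top+WS_d+S_d^\top W^\top+R_d\succeq0\},\qquad Q_d\prec0.
\end{equation}
The consistent plants for an unknown and for a known input matrix form the sets
\begin{equation*}
\Sigma:=\{(A,B)\mid \dot X-AX-BU\in B_w\mathcal W\},\qquad
\bar\Sigma:=\{(A,B)\in\Sigma\mid B=B_\star\}.
\end{equation*}
To treat both cases together, we set $(\cS,\beta):=(\Sigma,1)$ if $B_\star$ is unknown, and $(\cS,\beta):=(\bar\Sigma,0)$ if it is known.

\begin{Assumption}[Data]\label{A:data}
The matrix $B_w$ is invertible, $[X^\top~U^\top]^\top$ has full row rank, and $W_\star$ satisfies the inequality in \eqref{eq:noise} strictly.
\end{Assumption}

These are the conditions by which \cite{Wang} justifies its Assumptions 4 and 5. They make $\cS$ compact and convex, with $(A_\star,B_\star)$ in its interior. For $\bar\Sigma$, interiors are taken in the affine space $B=B_\star$. No other feature of the data is used.

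When $B_\star$ is known, we choose coordinates such that
\begin{equation*}
x=(y,z)\in\mathbb R^{n-m}\times\mathbb R^m,\qquad B_\star u=(0,u).
\end{equation*}

A \emph{plant signal} is a measurable map $t\mapsto(A(t),B(t))\in\cS$. It defines the system
\begin{equation}\label{eq:sys}
\dot x(t)=A(t)x(t)+B(t)u(t).
\end{equation}
Let $\alpha$ be the supremum of $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|$ over all plant signals and all nonzero solutions with $u\equiv0$. Its value may differ between $\Sigma$ and $\bar\Sigma$.

\begin{Assumption}[Instability]\label{A:unst}
It holds that $\alpha>0$.
\end{Assumption}
\begin{Assumption}[Controllability]\label{A:ctrb}
Every pair in $\cS$ is controllable.
\end{Assumption}

Assumption \ref{A:unst} holds whenever $A_\star$ is not Hurwitz, because $(A_\star+\delta I,B_\star)\in\cS$ for small $\delta>0$. Assumption \ref{A:ctrb} is needed only for attainability.

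\subsection{Sample-and-hold transmission schemes}
The state is sampled at the instants $jh$, $j=0,1,\dots$. A \emph{scheme} is a deterministic rule that decides, from $x(0),x(h),\dots,x(jh)$, whether to transmit at $jh$ and which input value to send. The value arrives at $jh+d$ and is held until the next arrival. The input is zero before the first arrival. The delay $d$ is an unknown constant with known bounds
\begin{equation*}
0\le\underline d\le d\le\bar d<h .
\end{equation*}
This is the timing model of \cite{Wang}, whose static gain and dynamic trigger form one such scheme.

Let $N(t)$ count the transmissions in $[0,t]$. The \emph{average inter-transmission time} of a scheme is
\begin{equation*}
T_{\rm av}:=\inf\ \liminf_{t\to\infty}\frac{t}{N(t)},
\end{equation*}
where the infimum is over initial states, plant signals, and delays. A scheme is \emph{stabilizing} if there are $\Gamma,\gamma>0$ such that all closed-loop solutions of \eqref{eq:sys} satisfy $\|x(t)\|\le\Gamma e^{-\gamma t}\|x(0)\|$. We write $T^*$ for the supremum of $T_{\rm av}$ over all stabilizing schemes, with $T^*:=0$ if there is none.

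\begin{Remark}[Time-varying plants]\label{R:switch}
The theorems of \cite{Wang} are stated for constant plants. In their proofs, however, the functional and all multipliers are common to all pairs in $\cS$, and the model enters only through the identity $\dot x(t)=Ax(t)+Bu(t)$ at the current time. Any proof of this form applies unchanged to \eqref{eq:sys}. Our lower bound therefore limits every design certified in this way, however refined the functional. It is not claimed for schemes that exploit the constancy of the plant by adapting online. In discrete time, such controllers can stabilize any compact set of stabilizable constant plants \cite{Shakouri}.
\end{Remark}

\subsection{Trajectories under a held input}
A \emph{held trajectory} from $\xi_0=(x_0,u)$ is a solution of \eqref{eq:sys}, for some plant signal, with $x(0)=x_0$ and constant input $u$. Write $\xi(t):=(x(t),u)$ and $\|\xi(t)\|:=\|x(t)\|+\|u\|$, and define
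\begin{equation*}
s(t):=t\|x_0\|+(t^2+\beta t)\|u\| .
\end{equation*}
Note that $s(t)\ge t^2\|\xi_0\|$ for $t\le1$. By Gr\"onwall's inequality, every held trajectory satisfies
\begin{align}
e^{-Ct}\|\xi_0\|\le\|\xi(t)\|&\le e^{Ct}\|\xi_0\|,&&t\ge0,\label{eq:gron}\\
\|x(t)-x_0-tBu\|&\le Cs(t),&&0\le t\le1,\quad (A,B)\in\cS.\label{eq:drift}
\end{align}
For \eqref{eq:drift}, integrate \eqref{eq:sys} using $\|x(r)\|\le C(\|x_0\|+r\|u\|)$ and $\|B(r)-B\|\le C\beta$. Thus $s(t)$ measures how far the uncertainty can move the state.

The matrices $A$ occurring in $\cS$ form a compact convex set with nonempty interior, so they have no common nontrivial invariant subspace. For such a set, Barabanov's theorem \cite{Barabanov}, \cite[Theorem 1]{Chitour} provides a norm $\|\cdot\|_*$ with two properties. Every solution of $\dot x=A(t)x$ satisfies
\begin{equation}\label{eq:bar}
\|x(t)\|_*\le e^{\alpha t}\|x(0)\|_*,\qquad t\ge0,
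\end{equation}
and for every $x(0)$ some measurable $A(\cdot)$ gives equality for all $t$. Completing this $A(\cdot)$ by a measurable selection $B(\cdot)$ gives a plant signal, called \emph{extremal} for $x(0)$.

\begin{Lemma}[Growth of a large state]\label{L:grow}
Under Assumptions \ref{A:data} and \ref{A:unst}, there is $R\ge2$ such that, whenever $\|x_0\|\ge R\|u\|$, some held trajectory satisfies $\|x(t)\|\ge ce^{\alpha t}\|x_0\|$ for all $t\ge0$.
\end{Lemma}
\begin{proof}
Use a signal that is extremal for $x_0$. Variation of constants and \eqref{eq:bar} give $\|x(t)\|_*\ge e^{\alpha t}(\|x_0\|_*-C\|u\|/\alpha)$.
\end{proof}

\section{Main Results}\label{sec:main}
Assumptions \ref{A:data} and \ref{A:unst} are in force throughout this section. We show that $T^*=\alpha^{-1}\ln(1/q)+O(1)$ under the additional Assumption \ref{A:ctrb}, where
\begin{equation}\label{eq:q}
q:=\begin{cases}
1,&\text{(a) $B_\star$ unknown and $n\ge2$},\\
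1,&\text{(b) $B_\star$ known and $n\ge m+2$},\\
\sqrt h,&\text{(c) $B_\star$ known and $n=m+1$},\\
\max\{h,\bar d^{2/3}\},&\text{(d) $B_\star$ known and $n=m\ge2$},\\
h,&\text{(e) $n=1$, with $B_\star$ known or unknown}.
\end{cases}
\end{equation}
The labels (a)--(e) are used for these five cases from now on.

\subsection{Evasion during one holding interval}
Let $(A,B)$ be an interior point of $\cS$. We call $\epsilon\in(0,1]$ \emph{admissible} for $(A,B)$ if $(A+\epsilon\omega a^\top,\,B+\beta\epsilon\omega b^\top)\in\cS$ for all $\|\omega\|\le1$, $a\in[-1,1]^n$, and $b\in[-1,1]^m$. For $\|\omega\|\le1$, let $x_\omega$ solve
\begin{equation}\label{eq:push}
\dot x=Ax+Bu+\epsilon\omega\big(\|x\|_1+\beta\|u\|_1\big),\qquad x(0)=x_0 .
\end{equation}
This is a held trajectory, as is seen by taking for $a$ and $b$ the sign vectors of $x(t)$ and $u$.

\begin{Lemma}[Short-time evasion]\label{L:short}
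Let $\epsilon$ be admissible for $(A,B)$. There are $\tau\in(0,1/2]$ and $c>0$, depending also on $\epsilon$, such that for every $\xi_0$ each of the following is achieved by a suitable $\omega$.
\begin{enumerate}
\item[(i)] For a prescribed unit vector $\ell$ and a prescribed $t\le\tau$, $|\ell^\top x_\omega(t)|\ge cs(t)$.
\item[(ii)] If $n\ge2$, then $\|Lx_\omega(t)\|\ge cs(t)$ for all $t\le\tau$.
\item[(iii)] In case (c), $|y_\omega(t)|+t\|z_\omega(t)\|\ge cs(t)$ for all $t\le\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Assume $\xi_0\ne0$, and put
\begin{equation*}
P(t):=x_0+tBu+\int_0^tA(x_0+rBu)\,dr,\qquad
S(t):=\int_0^t\big(\|x_0+rBu\|_1+\beta\|u\|_1\big)dr .
\end{equation*}
The map $(v,w)\mapsto\int_0^1\|v+rw\|_1dr$ is a norm, and $B=B_\star$ is injective if $\beta=0$. Hence $cs(t)\le S(t)\le Cs(t)$ for $t\le1$. Inserting \eqref{eq:drift} into the integrated form of \eqref{eq:push} yields
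\begin{equation}\label{eq:exp}
\|x_\omega(t)-P(t)-\epsilon S(t)\omega\|\le CtS(t),\qquad 0\le t\le1 .
\end{equation}
Part (i) follows by taking $\omega=\pm\ell$ with the sign of $\ell^\top P(t)$, and $\tau$ small.

For (ii), we use the idea of \cite{Pontryagin} that a curve of bounded complexity cannot come close to every point of a square. Consider the planar curve $\phi(t):=-LP(t)/(\epsilon S(t))$, $t>0$. The half-line splits into at most $n+1$ intervals on which $S$ is a polynomial of degree at most two. On each of them, the derivative of either coordinate of $\phi$ has a numerator of degree at most two. Thus $\phi$ consists of at most $5(n+1)$ arcs that are monotone in both coordinates.

Divide $[0,1/2]^2$ into $M^2$ equal square cells, where $M:=10(n+1)$. A monotone arc meets the interiors of at most $2M-1$ cells, and $5(n+1)(2M-1)<M^2$. Hence the center $\varpi$ of some cell is at distance at least $1/(4M)$ from the curve. With $\omega:=L^\top\varpi$, \eqref{eq:exp} gives
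\begin{equation*}
\|Lx_\omega(t)\|\ge\Big(\frac{\epsilon}{4M}-Ct\Big)S(t),
\end{equation*}
which proves (ii) for small $\tau$.

For (iii), let $x_\pm=(y_\pm,z_\pm)$ correspond to $\omega=\pm e_1$. Take a small $\delta>0$ and $\tau\le\delta$. The constants below do not depend on $\delta$. Suppose that there are $t_\pm\in(0,\tau]$ with
\begin{equation*}
|y_\pm(t_\pm)|+t_\pm\|z_\pm(t_\pm)\|<\delta s(t_\pm).
\end{equation*}
For $t=t_\pm$, \eqref{eq:drift} gives $|y_0|\le Cs(t)$ and $t\|z_0+tu\|\le C\delta s(t)$. The first inequality implies $t|y_0|\le s(t)/2$, so that $0<s(t)\le2t(\|z_0\|+t\|u\|)$. The second then gives
\begin{equation*}
\big|\,\|z_0\|-t\|u\|\,\big|\le C\delta\big(\|z_0\|+t\|u\|\big).
\end{equation*}
Consequently $u\neq0$ and $t_\pm=(1+O(\delta))\|z_0\|/\|u\|$, whence $|t_+-t_-|\le C\delta t_+$. On $[0,2t_+]$ we have $|\dot y_-|\le C\|x_-\|\le Cs(t_+)/t_+$. It follows that $|y_-(t_+)|\le C\delta s(t_+)$, and therefore $y_+(t_+)-y_-(t_+)\le C\delta s(t_+)$. By \eqref{eq:exp}, this difference is at least $(2\epsilon-C\delta)S(t_+)$, a contradiction for small $\delta$. So one of the two signs satisfies (iii) with $c=\delta$.
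\end{proof}

The next lemma shows that evasion is compatible with exponential growth.

\begin{Lemma}[Long-time evasion]\label{L:long}
Let $n\ge2$ and $\kappa>0$. There are $\alpha'>0$ and $c>0$, the latter depending also on $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] If $\|x_0\|\ge\kappa\|\xi_0\|$, some held trajectory satisfies $\|x(t)\|\ge ce^{\alpha t}\|\xi_0\|$ for all $t\ge0$.
\item[(ii)] If $\|Lx_0\|\ge\kappa\|\xi_0\|$, some held trajectory satisfies $\|Lx(t)\|\ge ce^{\alpha't}\|\xi_0\|$ for all $t\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We first construct, for every $\xi_0$, a held trajectory on an interval $[0,T]$ with $1\le T\le C$ such that
\begin{equation}\label{eq:block}
\|x(T)\|\ge R\|\xi_0\|,\qquad \|Lx(t)\|\ge ct^2\|\xi_0\|\quad(0\le t\le T),
\end{equation}
with $R$ from Lemma \ref{L:grow}. We call it a \emph{block}. By homogeneity, let $\|\xi_0\|=1$.

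By \eqref{eq:exp}, two held trajectories from $\xi_0$ differ at some time. Continue both with a signal that is extremal for their difference. The difference tends to infinity, so one of them satisfies $\|x(T)\|>2R$ at some $T\ge1$. The endpoint depends continuously on the plant signal in $L^1$. Averaging the signal over short intervals and shrinking it slightly toward $(A_\star,B_\star)$, we may thus assume that it is piecewise constant with values in the interior of $\cS$. The same signal gives $\|x(T)\|>2R$ for all nearby $\xi_0$. By compactness, finitely many such \emph{reference signals}, each with its own $T$, serve the whole unit sphere.

Choose $\epsilon$ admissible for all values of all reference signals. Take it so small that adding the last term of \eqref{eq:push}, with any $\|\omega(t)\|\le1$, moves $x(T)$ by at most $R$. Let $\tau$ be given by Lemma \ref{L:short}. For each reference signal, fix a finite partition of $[0,T]$ into windows of length at most $\tau$ on which the signal is constant. Apply Lemma \ref{L:short}(ii) on these windows in turn.

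The first inequality in \eqref{eq:block} holds by the choice of $\epsilon$. By \eqref{eq:gron}, $c\le\|\xi(t)\|\le C$ on $[0,T]$. Hence, on a window starting at $t'$, we have $\|Lx(t)\|\ge c(t-t')^2$. In particular, $\|Lx\|\ge c$ at the end of every window. On each window after the first, it follows that
\begin{equation*}
\|Lx(t)\|\ge\max\{c-C(t-t'),\ c(t-t')^2\},
\end{equation*}
which is bounded below by a positive constant. This proves \eqref{eq:block}.

Under the hypothesis of (i), a block satisfies $\|x(t)\|\ge\max\{\kappa-Ct,\,ct^2\}\|\xi_0\|$, which is at least a constant multiple of $\|\xi_0\|$. At time $T$, Lemma \ref{L:grow} applies, and (i) follows.

Under the hypothesis of (ii), the same argument gives $\|Lx(t)\|\ge c\|\xi_0\|$ on a block. By \eqref{eq:gron} and \eqref{eq:block}, every block at least doubles $\|\xi\|$ in bounded time and ends with $\|Lx\|\ge\kappa_0\|\xi\|$, where $\kappa_0>0$ does not depend on $\kappa$. Concatenating infinitely many blocks proves (ii).
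\end{proof}

We can now bound what a single transmission achieves. From here on, $\tau$ is the constant of Lemma \ref{L:short} for $(A_\star,B_\star)$ and one fixed admissible $\epsilon$.

\begin{Lemma}[One holding interval]\label{L:hold}
Let $h\le1$. For every $\xi_0$ there is a held trajectory with the following property, according to the case in \eqref{eq:q}.
\begin{enumerate}
\item[(a)] $\|x(t)\|\ge ce^{\alpha t}\|x_0\|$ for $t\ge0$.
\item[(b)] $\|Lx(t)\|\ge ce^{\alpha't}\|Lx_0\|$ for $t\ge0$.
\item[(c)] $|y(t)|+\sqrt h\|z(t)\|\ge c\sqrt h\,e^{\alpha t}\big(|y_0|+\sqrt h\|z_0\|\big)$ for $t\ge h$, and $\|\xi(t)\|\ge ce^{\alpha t}\|\xi_0\|$ for $t\ge0$.
\item[(d)] $\|x(t)\|\ge ce^{\alpha t}\big(\min\{t,1\}\|x_0\|+|\ell^\top x_0|\big)$ for $t\ge0$ and every unit vector $\ell\perp u$.
\item[(e)] $|x(t)|\ge che^{\alpha t}|x_0|$ for $t=h,2h,\dots$.
\end{enumerate}
\end{Lemma}

\begin{proof}
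For $n\ge2$, use on $[0,\tau]$ Lemma \ref{L:short}(ii) in cases (a), (b), (d), and Lemma \ref{L:short}(iii) in case (c). Since $s(\tau)\ge c\|\xi(\tau)\|$, we can continue with Lemma \ref{L:long}(ii) in case (b), and with Lemma \ref{L:long}(i) in the other cases. This proves the claims for $t\ge\tau$.

For $t\le\tau$, \eqref{eq:drift} gives in the four cases, respectively,
\begin{align*}
\|x_0\|&\le\|x(t)\|+Cs(t),&\|Lx_0\|&\le\|Lx(t)\|+Cs(t),\\
|y_0|+t\|z_0\|&\le|y(t)|+Cs(t),&t\|x_0\|+|\ell^\top x_0|&\le\|x(t)\|+Cs(t).
\end{align*}
Here we used $t\|u\|\le s(t)$ in (a), $LB_\star=0$ in (b), and $\ell\perp u$ in (d). Bounding $s(t)$ by Lemma \ref{L:short} proves (a), (b), and (d). In case (c) it gives $|y(t)|+t\|z(t)\|\ge c(|y_0|+t\|z_0\|)$. Replacing the weight $t$ by $\sqrt h$ on both sides costs the factor $\min\{t/\sqrt h,\sqrt h/t\}$, which is at least $\sqrt h$ for $h\le t\le1$. The second claim in (c) follows from \eqref{eq:gron} for $t\le\tau$.

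In case (e), $\alpha=\max\{a\mid(a,b)\in\cS\}>0$. Hence $\cS$ contains a segment $[a_1,a_3]\times\{b\}$ with $0<a_1<a_3$ and $b\ne0$. Put $a_2:=(a_1+a_3)/2$. If $u=0$, Lemma \ref{L:grow} applies. Otherwise, scale $\xi_0$ so that $bu=-1$. For constant $a$, the solution is
\begin{equation*}
x(t)=1/a+(x_0-1/a)e^{at}.
\end{equation*}
If $x_0\le0$ or $x_0\ge1/a_2$, take $a=a_3$. Then $|x|$ is increasing.

If $0<x_0<1/a_2$, let $a$ range over $[a_1,(a_1+a_2)/2]$. Then $\dot x\le-c$, so $|x(t)|\ge c|t-t_a|$, where
\begin{equation*}
t_a:=-\frac{\ln(1-ax_0)}{a}=\sum_{j\ge1}\frac{a^{j-1}x_0^j}{j}\le Cx_0
\end{equation*}
is the zero of $x$. We choose $a$ such that $t_a$ is at distance at least $chx_0$ from $\{h,2h,\dots\}$. If $t_{a_1}\le h/2$, then $a_1$ will do. Otherwise $x_0\ge ch$, and $t_a$ sweeps an interval of length at least $cx_0^2\ge chx_0$, which contains a suitable point.

In all cases $|x_0-1/a|\ge c$. Hence $|x|\ge R|u|$ holds after a bounded time, and at the first such time $|x|\ge c|x_0|$. Continuing with Lemma \ref{L:grow} proves (e).
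\end{proof}

\subsection{A transmission limit for all schemes}
\begin{Theorem}[Lower bound on the transmission rate]\label{T:lower}
Under Assumptions \ref{A:data} and \ref{A:unst}, there are $h_0,C>0$ such that the following holds for $0\le\underline d\le\bar d<h\le h_0$. Every scheme for which all closed-loop solutions of \eqref{eq:sys} are bounded satisfies
\begin{equation*}
T_{\rm av}\le\frac1\alpha\ln\frac1q+C ,
\end{equation*}
with $q$ given by \eqref{eq:q}. This includes the case $\underline d=\bar d$ of a known delay.
\end{Theorem}

\begin{proof}
Take $h_0\le\tau$ and $d=\bar d$. Let $t_0:=d$, and let $t_1<t_2<\cdots$ be the later arrival times. Their differences are positive multiples of $h$. Write $x_k:=x(t_k)$, and let $u_k$ be the input on $[t_k,t_{k+1})$. On $[0,d)$ use the true plant, with $x(0)$ chosen such that $x(t_0)=e_1$.

From $t_k$ until the next arrival, apply the plant signal that Lemma \ref{L:hold} provides for $(x_k,u_k)$. Because the scheme is causal and deterministic, this recursion defines one plant signal together with its closed-loop solution. Set
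\begin{equation*}
(p(x),q_0,\alpha_0):=\begin{cases}
(\|x\|,\ 1,\ \alpha)&\text{in case (a)},\\
(\|Lx\|,\ 1,\ \alpha')&\text{in case (b)},\\
(|y|+\sqrt h\|z\|,\ \sqrt h,\ \alpha)&\text{in case (c)},\\
(\|x\|,\ h,\ \alpha)&\text{in cases (d) and (e)}.
\end{cases}
\end{equation*}
Lemma \ref{L:hold} gives $p(x_k)\ge(cq_0)^ke^{\alpha_0(t_k-t_0)}$. There is no last arrival, since the solution would be unbounded after it. As $p(x_k)$ is bounded and $N(t_k)\ge k$,
\begin{equation*}
T_{\rm av}\le\limsup_{k\to\infty}\frac{t_k}{k}\le\frac1{\alpha_0}\ln\frac1{cq_0}.
\end{equation*}
This proves the theorem, except for the term $\bar d^{2/3}$ in case (d).

Consider case (d) with $d>0$. We modify the signal while a packet is in transit. From $t_k$, follow Lemma \ref{L:hold}(d) only until the instant $t_{k+1}-d>t_k$, at which $u_{k+1}$ is sent. Let $\tilde x_{k+1}$ be the state that the unmodified signal would produce at $t_{k+1}$, and put
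\begin{equation*}
s_k:=d\,\|x(t_{k+1}-d)\|+d^2\|u_k\| .
\end{equation*}
Since $n\ge2$, there is a unit vector $\ell_{k+1}\perp u_{k+1}$. On $[t_{k+1}-d,t_{k+1})$, apply Lemma \ref{L:short}(i) with $\ell=\ell_{k+1}$ and $t=d$. Together with \eqref{eq:drift}, this yields
\begin{equation*}
|\ell_{k+1}^\top x_{k+1}|\ge cs_k,\qquad\|x_{k+1}-\tilde x_{k+1}\|\le Cs_k .
\end{equation*}
Thus $\|\tilde x_{k+1}\|\le C\|x_{k+1}\|$, and the estimate of Lemma \ref{L:hold}(d) remains valid at $t_{k+1}$ with a smaller constant. As before, there is no last arrival. With $\sigma_k:=e^{-\alpha t_k}\|x_k\|$ and $\theta_k:=\min\{t_{k+1}-t_k,1\}\ge h$, the two terms of that estimate give
\begin{equation}\label{eq:two}
\sigma_{k+1}\ge c\theta_k\sigma_k,\qquad\sigma_{k+2}\ge ce^{-\alpha t_{k+1}}s_k .
\end{equation}

We claim that $\sigma_{k+1}\sigma_{k+2}\ge cd^2\sigma_k^2$. If $\theta_k=1$, the first inequality in \eqref{eq:two}, applied at $k$ and $k+1$, gives $\sigma_{k+1}\sigma_{k+2}\ge ch\sigma_k^2$, and $h\ge d^2$. If $\theta_k<1$, Gr\"onwall's inequality in backward time and $d\le\theta_k$ give
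\begin{equation*}
\|x_k\|\le C\big(\|x(t_{k+1}-d)\|+\theta_k\|u_k\|\big)\le C\theta_ks_k/d^2 .
\end{equation*}
Hence $\sigma_{k+2}\ge cd^2\sigma_k/\theta_k$, and the claim follows from the first inequality in \eqref{eq:two}.

Multiplying the claim by $\sigma_{k+1}$ and iterating, we obtain $\sigma_k^2\sigma_{k+1}\ge(cd^2)^k\sigma_0^2\sigma_1>0$. The left side is at most $e^{-3\alpha t_k}\sup_t\|x(t)\|^3$. Therefore $\limsup_kt_k/k\le(3\alpha)^{-1}\ln(1/(cd^2))$, which is the remaining bound.
\end{proof}

In cases (a) and (b), Lemma \ref{L:hold} holds at all real times. The bound $T_{\rm av}\le C$ therefore persists under continuous monitoring without delay, provided that transmission times do not accumulate.

In case (c), the same ceiling applies if the scheme cannot react to events. Call a scheme \emph{self-triggered} if it transmits at time zero and, at every transmission, fixes the time of the next one (possibly infinite). This includes all schedules that start at zero and are fixed in advance.

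\begin{Theorem}[Self-triggered schemes]\label{T:self}
Let Assumptions \ref{A:data} and \ref{A:unst} hold, with $B_\star$ known and $n=m+1$. Every self-triggered scheme for which all closed-loop solutions of \eqref{eq:sys} are bounded satisfies $T_{\rm av}\le C$, uniformly in $\bar d<h\le1$.
\end{Theorem}

\begin{proof}
The length $T$ of a holding interval is now known at its start. If $T\le\tau$, Lemma \ref{L:short}(i) with $\ell=e_1$, combined with $|y_0|\le|y(T)|+Cs(T)$, gives $|y(T)|\ge c|y_0|$. If $\tau<T<\infty$, follow Lemma \ref{L:hold}(c) until $T-\tau$, and then apply Lemma \ref{L:short}(i) with $\ell=e_1$ and $t=\tau$. This gives
\begin{equation*}
|y(T)|\ge c\|\xi(T-\tau)\|\ge ce^{\alpha T}|y_0| .
\end{equation*}
If $T=\infty$ and $y_0\neq0$, Lemma \ref{L:hold}(c) makes the solution unbounded. The first part of the proof of Theorem \ref{T:lower} now applies with $(p(x),q_0,\alpha_0)=(|y|,1,\alpha)$.
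\end{proof}

\subsection{Schemes attaining the limit}
The schemes below alternate between a burst of transmissions and a long silence. Their ingredients are familiar: level-crossing detection \cite{Kofman}, deadbeat pulses, and prediction over the delay. They are scaled here so that each transmission contracts the state, on average, by a factor of order $q$.

\begin{Theorem}[Optimal inter-transmission time]\label{T:upper}
Under Assumptions \ref{A:data}--\ref{A:ctrb}, there are $h_0,C>0$ such that, for $0\le\underline d\le\bar d<h\le h_0$ and $q$ given by \eqref{eq:q},
\begin{equation*}
\Big|\,T^*-\frac1\alpha\ln\frac1q\,\Big|\le C .
\end{equation*}
\end{Theorem}

\begin{proof}
By Theorem \ref{T:lower} and $T^*\ge0$, it remains to construct schemes in cases (c)--(e). There $q\to0$ as $h\to0$, and we decrease $h_0$ as needed.

For an integer $J\ge1$, a \emph{$J$-burst} is a procedure with the following properties, where $C$ does not depend on $J$. It starts at a sampling instant, labeled $0$, with zero input and no packet in transit. It uses at most $J+C$ transmissions, the last of value zero, and ends one sampling period after the last one, by time $CJ$. For every plant signal and delay, $\|x\|\le C\|x(0)\|$ throughout, and $\|x\|\le C(Cq)^J\|x(0)\|$ at the end.

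Suppose that $J$-bursts exist and $Cq<1$. For large $J$, \eqref{eq:bar} shows that a burst followed by a silence of suitable length
\begin{equation*}
T_J=\frac J\alpha\ln\frac1{Cq}-O(1),
\end{equation*}
a multiple of $h$, at least halves $\|x\|$ and keeps it below $C\|x(0)\|$ meanwhile. Repeating this cycle gives a stabilizing scheme with $T_{\rm av}\ge T_J/(J+C)$. Letting $J\to\infty$ proves the theorem. We now construct the bursts, assuming $x(0)\ne0$, since otherwise nothing need be sent.

\emph{Case (e).} By controllability and convexity, $b$ has one sign on $\cS$, say $b\ge b_0>0$. Let $|a|\le a_0$ on $\cS$. A \emph{stage} starts at an arrival time at which $0\le x\le\rho$, with $\rho$ known to the scheme, and uses the input $u=-(a_0+1)\rho/b_0$. While $|x|\le\rho$, we have $-C\rho\le\dot x\le-\rho$. So $x$ reaches zero within unit time and keeps decreasing. At the first later sampling instant with $x\le0$, the input of the next stage is sent. It arrives at most $2h$ after the crossing, when $-Ch\rho\le x\le0$. The next stage is the mirror image, with $\rho$ replaced by $Ch\rho$.

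For the first stage, $x(d)$ has the sign of $x(0)$, and we may take $\rho=2|x(0)|$. After $J$ stages, the value zero is sent.

\emph{Case (c).} The first row of \eqref{eq:sys} reads $\dot y=a(t)y+g(t)^\top z$. By controllability, the compact convex set of possible vectors $g$ does not contain zero. Hence there is $v\in\mathbb R^m$ with $g^\top v\ge1$ for all of them.

A stage starts at an arrival time, relabeled $0$, at which $y\ge0$ and $\|x\|\le\rho$, with $\rho$ known. It uses two transmissions. The first input is $u=-6\rho\vartheta^{-2}v$, where $\vartheta\le1/3$ is fixed below. For $t\le3\vartheta$ we have $s(t)\le C\rho$, with $C$ independent of $\vartheta$. So \eqref{eq:drift} gives $|y(t)|+\|z(t)-tu\|\le C\rho$, and therefore
\begin{equation*}
y(t)\le\rho-3\rho t^2\vartheta^{-2}+C\rho t
\end{equation*}
as long as this input is held. Fix $\vartheta$ so small that the right side is at most $-\rho$ on $[\vartheta,2\vartheta]$. With $\vartheta$ fixed, $\|x\|+\|\dot x\|\le C\rho$ under this input on $[0,3\vartheta]$.

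Let $\mu>0$ be a constant, and let $t'>0$ be the first sampling instant at which
\begin{equation}\label{eq:trig}
y(t')\le-\mu h\rho .
\end{equation}
If $h\le\min\{\vartheta,1/\mu\}$, then $t'\le2\vartheta$. Since $y(0)\ge0$ and $t'$ is the first such instant,
\begin{equation}\label{eq:over}
y(t')\ge-(\mu+C)h\rho .
\end{equation}
At $t'$, send $-z(t')/h$. At $t'+h$, send the first input of the next stage, which arrives at $t'':=t'+h+d$. The pulse acts for exactly $h$ time units, whatever the value of $d$. Thus the integral of the input over $[t',t'']$ is $du-z(t')$, and $\|x\|\le C\rho$ on this interval. Because $B_\star$ is known exactly,
\begin{equation*}
|y(t'')-y(t')|+\|z(t'')\|\le C_1h\rho ,
\end{equation*}
where $C_1$ does not depend on $\mu$. Choose $\mu:=C_1$. Then \eqref{eq:trig} gives $y(t'')\le0$, and \eqref{eq:over} gives $\|x(t'')\|\le Ch\rho$. The next stage is the mirror image, with $\rho$ replaced by $Ch\rho$. Its first input is known in advance, so it can indeed be sent at $t'+h$.

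The burst begins with one preliminary stage, in which $\rho$ is twice the norm of the initial sample. If $y$ starts with the wrong sign, only \eqref{eq:over} can fail, and this stage still ends with $y\le0$ and $\|x\|\le C\rho$. It is followed by $\lceil J/2\rceil$ regular stages and the value zero. The total contraction is at most $C(Ch)^{J/2}$, as required.

\emph{Case (d).} Here $B_\star=I$. The burst first estimates the delay. Send $w:=-x(0)/h$ at time $0$, and zero at time $h$. The pulse has integral $-x(0)$, so $\|x(h+d)\|\le Ch\|x(0)\|=Ch^2\|w\|$. Consequently, $\|x\|\le C(h^2+d)\|w\|$ on $[h,h+d]$, and $\|x\|\le Ch^2\|w\|$ on $[h+d,2h]$. Integrating over $[h,2h]$ gives
\begin{equation*}
\|x(2h)-x(h)-dw\|\le C(h^3+d^2)\|w\|\le Cq^3\|w\| .
\end{equation*}
Thus $\hat d:=w^\top(x(2h)-x(h))/\|w\|^2$ satisfies $|\hat d-d|\le Cq^3$.

Relabel the instant $2h$ as $0$. Let $\Delta\in[q,2q]$ be a multiple of $h$, and set $u_{-1}:=0$. At time $k\Delta$, $k=0,\dots,J-1$, send
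\begin{equation*}
u_k:=-\frac{x(k\Delta)+\hat d\,u_{k-1}}{\Delta},
\end{equation*}
and send zero at $J\Delta$. Put $x_k:=x(k\Delta+d)$ and $V_k:=\|x_k\|+q^2\|u_{k-1}\|$. Then
\begin{equation*}
x_k+\Delta u_k=(d-\hat d)u_{k-1}+\int_{k\Delta}^{k\Delta+d}A(t)x(t)\,dt .
\end{equation*}
On the interval of integration, $\|x\|\le C(\|x_k\|+d\|u_{k-1}\|)$. Since $d\le q$ and $d^2\le q^3$, we obtain $\|x_k+\Delta u_k\|\le CqV_k$. Hence $\Delta\|u_k\|\le CV_k$, and $\|x\|\le CV_k$ while $u_k$ acts. It follows that
\begin{equation*}
\|x_{k+1}\|\le\|x_k+\Delta u_k\|+C\Delta V_k\le CqV_k,\qquad q^2\|u_k\|\le CqV_k .
\end{equation*}
Thus $V_{k+1}\le CqV_k$, and the procedure is a $J$-burst.
\end{proof}

\begin{Remark}[Origin of the thresholds]
A known input matrix allows a short pulse to reset $m$ coordinates almost exactly. Detecting an event resets one more, namely the coordinate whose crossing is observed. If two or more coordinates remain, the uncertainty steers them around the origin. With an unknown input matrix, a pulse creates an error proportional to its own effect, and only the event is left. The exponent $2/3$ balances two errors of a pulse of length $\Delta$: a relative error $\Delta$ after one transmission, and a relative error $d^2/\Delta$, inserted while a packet is in transit, after two.
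\end{Remark}

\begin{Remark}[Price of optimality]
The schemes in Theorem \ref{T:upper} have overshoot bounded independently of $h$. They do, however, use exact measurements and memory, and in cases (c) and (d) their gains grow as $h\to0$. No decay rate is prescribed. The additive constant in Theorem \ref{T:lower} comes from a compactness argument and is not explicit.
\end{Remark}

\section{Examples}\label{sec:ex}
The examples are analytical, and Assumption \ref{A:data} is understood to hold.

\begin{Example}
The first plant studied in \cite{Wang} is
\begin{equation*}
A_\star=\begin{bmatrix}0&1\\0&-0.1\end{bmatrix},\qquad B_\star=\begin{bmatrix}0\\0.1\end{bmatrix}.
\end{equation*}
Since $A_\star$ is not Hurwitz, $\alpha>0$. If $B_\star$ is unknown, Theorem \ref{T:lower} bounds $T^*$ uniformly as $h\to0$. If $B_\star$ is known, Assumption \ref{A:ctrb} holds as soon as the data exclude a zero in the upper right entry of $A$, which is the case for small noise bounds. Then
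\begin{equation*}
T^*=\frac1{2\alpha}\ln\frac1h+O(1)
\end{equation*}
for all $\bar d<h$. The saving reported in \cite{Wang} for two particular designs thus becomes an unbounded factor between optimal designs. By Theorem \ref{T:self}, no self-triggered scheme achieves this growth.
\end{Example}

\begin{Example}
The inverted pendulum in \cite{Wang} is unstable, with $n=4$ and $m=1$. Cases (a) and (b) apply. Whether or not $B_\star$ is known, the worst-case transmission rate of every stabilizing scheme stays above a positive constant as $h\to0$.
\end{Example}

\begin{Example}
Let $n=m=2$, $A_\star=0$, $B_\star=B_w=I$, $X=[I~~0]$, $U=[0~~I]$, and $W_\star=0$. Take the noise bound $WW^\top\preceq\bar w^2I$ with a fixed $\bar w\in(0,1)$. Then $\Sigma=\{(A,B)\mid\|[A~~B-I]\|\le\bar w\}$. Both $\Sigma$ and $\bar\Sigma$ allow exactly the matrices $A$ with $\|A\|\le\bar w$, so $\alpha=\bar w$ in both cases. Nevertheless, $T^*$ is bounded if $B_\star$ is unknown, whereas for known $B_\star$,
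\begin{equation*}
T^*=\frac1{\bar w}\ln\frac1h+O(1)\quad\text{if }\bar d\le h^{3/2},\qquad
T^*=\frac2{3\bar w}\ln\frac1h+O(1)\quad\text{if }\bar d=\frac h2 .
\end{equation*}
A delay of half a sampling period therefore raises the least transmission rate by $50\%$ in the limit, even if the delay is known.
\end{Example}

\section{Concluding Remarks}\label{sec:con}
For stabilization under switching among the plants consistent with noisy data, and under Assumptions \ref{A:data}--\ref{A:ctrb}, we determined the optimal average inter-transmission time up to an additive constant as the sampling period tends to zero. It grows logarithmically for scalar plants and for plants with a known input matrix and $n\le m+1$. In all other cases it is bounded, whatever the gain, the trigger, or the plant-independent functional used for certification. Open questions include noise matrices $B_w$ of deficient rank, delays longer than the sampling period, and the best constants attainable with a single static gain.

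\end{document}
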